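# Joint Potential Outcomes in Multinomial Index Models with Two Compliance Types

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far beyond marginal treatment effects the distribution matching of Chen, Khan and Tang (2020) can go. The setting is their multinomial example: an additive random utility model with unknown indices, at least three alternatives and an endogenous binary treatment. We assume a binary instrument, shock densities that are smooth, positive and rapidly decreasing, and indices that range over the same box in both treatment states.

With one compliance type, as in an experiment with full compliance, the share of people whose choice is changed by treatment is not identified wherever treatment moves the choice probabilities. We give sharp bounds for this case. With two types and at least four alternatives, the whole joint distribution of the potential outcomes is identified for generic shock densities. So are the indices, up to location and scale, although every regressor may enter every utility. With two types and three alternatives, the indices are generically not identified. If the two types have different diversion ratios from each alternative throughout the box, the share of switchers is also unidentified on a dense open set of index pairs. A logit example shows that genericity cannot be dropped from the positive result.

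## 1 Introduction

Let a treatment $D$ and a choice $Y=Y_D$ among $J+1\ge 3$ alternatives be generated by

$$Y_d=\arg\max_{0\le j\le J}\{v_j(X,d)+\varepsilon_j\},\qquad d=0,1, \tag{1.1}$$

$$D=1\{P(Z)>U\}. \tag{1.2}$$

Here $v_0=\varepsilon_0=0$. The index vector $v=(v_1,\dots,v_J)$ is unknown, and so is the joint law of $\varepsilon$ and $U$. The data are $(Y,D,X,Z)$.

This is Example 2 of Chen, Khan and Tang (2020, 2024), hereafter CKT. Extending Vytlacil and Yildiz (2007), they use outcome distributions to find pairs with $v(x,1)=v(\tilde x,0)$. From these pairs they recover the marginal law of each $Y_d$. The indices themselves are never recovered.

The marginals do not say how many people the treatment affects. Suppose it lowers the share of one alternative by a percentage point and raises another by the same amount. One percent of the population may have moved directly. Alternatively, $J$ percent may have moved along a chain through all the alternatives. To distinguish these cases one needs the joint law of $(Y_0,Y_1)$.

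We show that identification of this law is governed by the number of compliance types. A binary instrument creates one type under full compliance, two under one-sided noncompliance, and three otherwise. Under the smoothness and common support conditions A-1 to A-5 below, identification of the indices (up to location and scale) and of the joint law behaves as follows.

| | One type | Two types | Three types |
|---|---|---|---|
| Three alternatives | fails | **generically fails** | generically holds |
| Four or more | fails | **generically holds** | generically holds |

"Generically" refers to the true shock densities and is defined in Section 2. The rival structures that are ruled out need not be generic. "Fails" means that some observationally equivalent structure changes $\Pr(Y_0\ne Y_1\mid X=x)$ whenever $(v(x,0),v(x,1))$ lies in a certain nonempty open set. Proposition 3.1 and Theorem 4.1 describe cases in which the failure is much more extensive.

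The middle column is the main result. Selection on unobservables, combined with one-sided noncompliance, can reveal a joint distribution that a perfect experiment cannot. The one-type lower bound shows that two types is the minimum, and the three-alternative lower bound shows that the restriction to four or more alternatives is needed. The upper right entry is elementary and only completes the count.

Earlier work identifies joint laws by other means.

- Vuong and Xu (2017) use monotonicity in a scalar disturbance.
- Wu and Mao (2025) assume that transition probabilities are common to several experiments. Here they may differ across types.
- Koch and Imai (2026) characterize the support restrictions that identify the joint law under unconfoundedness. With a binary treatment, these allow at most $2J+1$ cells. Model (1.1) typically gives positive probability to $(J+1)(J+2)/2$ cells.

When the indices are known, transition probabilities follow from formulas of Dagsvik and Karlström (2005) and de Palma and Kilani (2011). The difficulty is therefore to identify the indices. The closest work is Allen and Rehbeck (2019), from whom we take the idea of using Slutsky symmetry for this purpose. They require alternative-specific regressors. Berry and Haile (2024) avoid such exclusions by using a continuum of markets whose shocks shift the indices additively. We use two latent populations, no exclusions across alternatives, and no assumed link between the two shock distributions.

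Section 2 gives an exact criterion for identification and proves the positive result. Section 3 contains examples, including the one-type bounds. Section 4 proves the lower bound for three alternatives. Section 5 records a limit on estimation.

## 2 Identification

Suppose $P(Z)$ takes the values $p_0<p_1$. Following Imbens and Angrist (1994), divide the population into always-takers $a$ ($U<p_0$), compliers $c$ ($p_0\le U<p_1$) and never-takers $n$ ($U\ge p_1$). Let $\pi_t$ be the share of type $t$, and let $\mathcal T=\{t:\pi_t>0\}$.

Let $s_{t,j}(v)$ be the probability that type $t$ chooses $j$ at index value $v$. Put $h_{d,j}(x,p)=\Pr(D=d,Y=j\mid X=x,P(Z)=p)$. If $(\varepsilon,U)$ is independent of $(X,Z)$, then

$$\begin{aligned}
h_{1,j}(x,p_0)&=\pi_a s_{a,j}(v(x,1)), & h_{1,j}(x,p_1)-h_{1,j}(x,p_0)&=\pi_c s_{c,j}(v(x,1)),\\
h_{0,j}(x,p_1)&=\pi_n s_{n,j}(v(x,0)), & h_{0,j}(x,p_0)-h_{0,j}(x,p_1)&=\pi_c s_{c,j}(v(x,0)).
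\end{aligned}\tag{2.1}$$

These functions exhaust the information about outcomes. CKT match the two expressions on the right. We also use the fact that every type maximizes utility with respect to the same indices.

The following conditions are maintained throughout.

ASSUMPTION A-1: $U$ is uniform on $(0,1)$, and $(\varepsilon,U)$ is independent of $(X,Z)$.

ASSUMPTION A-2: $P(Z)\in\{p_0,p_1\}$ with $0\le p_0<p_1\le1$, and both values have positive probability given $X$.

ASSUMPTION A-3: For each $t\in\mathcal T$, the density $f_t$ of $\varepsilon$ given type $t$ is *admissible*. That is, it is strictly positive and smooth on $\mathbb R^J$, and it and all its derivatives decrease faster than any power.

ASSUMPTION A-4: $v(\cdot,0)$ and $v(\cdot,1)$ are continuous on the support $\mathcal X$ of $X$.

ASSUMPTION A-5: $v(\mathcal X,0)=v(\mathcal X,1)=K$, a product of $J$ nondegenerate compact intervals.

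A *structure* is a pair $(v,(f_t))$ satisfying A-3 and A-4. A *rival* is a structure that generates the same data as the true one.

Assumption A-5 says that every covariate value has a match, so CKT's argument identifies both marginals. The box shape is a property of the true structure and is not imposed on rivals. The positive results need only that both ranges contain $K$, and then apply to those $x$ whose two indices lie in $K$.

We give vectors in $\mathbb R^J$ a zeroth component equal to zero. A vector in $\mathbb R^{J+1}$ is mapped to $\mathbb R^J$ by subtracting its zeroth component from the others. Define the surplus

$$W_t(v)=E[\max_j(v_j+\varepsilon_j)\mid t].$$

Its gradient is $s_t=(s_{t,1},\dots,s_{t,J})$ (McFadden, 1981). For $i\neq j$, let $\omega^t_{ij}=-\partial s_{t,i}/\partial v_j$. This is the integral of $f_t$ over the set on which $i$ and $j$ tie for first place, so it is positive and symmetric in $i,j$. The Hessian $H_t$ of $W_t$ satisfies

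$$\delta^\top H_t\delta=\sum_{0\le i<j\le J}\omega_{ij}^t(\delta_i-\delta_j)^2,$$

and is therefore positive definite. For $q$ in the open simplex, $W_t(v)-q^\top v$ is strictly convex and coercive. Hence $s_t$ is a diffeomorphism from $\mathbb R^J$ onto the open simplex.

Now take a rival, marked by tildes, and put $\varphi=\tilde s_c^{-1}\circ s_c$. Compliers appear in both lines of (2.1), so one map $\varphi$ serves both treatment states:

$$\tilde v=\varphi\circ v,\qquad \tilde s_t\circ\varphi=s_t\ \text{ on }K\quad(t\in\mathcal T). \tag{2.2}$$

Conversely, any structure satisfying (2.2) is a rival.

Write $\partial\varphi$ for the Jacobian. Differentiating (2.2) gives $H_t=\tilde H_t(\varphi)\,\partial\varphi$, and hence $H_t\,\partial\varphi=\partial\varphi^\top\tilde H_t(\varphi)\,\partial\varphi$. So $\varphi$ solves the linear system

$$H_t\,\partial w\ \text{ is symmetric on }K\text{ for every }t\in\mathcal T. \tag{2.3}$$

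A *solution* is a smooth map $w:\mathbb R^J\to\mathbb R^J$ satisfying (2.3). It is *trivial* if $w(v)=\lambda v+b$ on $K$ for a scalar $\lambda$ and a vector $b$.

If $\partial w=\lambda(v)I$ on a connected open set, then $w$ is trivial there. Indeed, each $w_j$ then depends locally on $v_j$ alone, so $\lambda=w_1'(v_1)=w_2'(v_2)$ is constant.

The next two lemmas show that every solution produces rivals.

**Lemma 2.1.** *Let $W$ be the surplus of an admissible density $f$. Let $\psi$ be smooth, supported in a fixed compact set, and small enough in $C^{J+1}$. Then $W+\psi$ is the surplus of an admissible density.*

*Proof.* Put $M(v)=\max(0,v_1,\dots,v_J)$ and $\check f(e)=f(-e)$, so that $W=M*\check f$. Let

$$\mathcal L=(-1)^{J+1}\partial_1\cdots\partial_J(\partial_1+\dots+\partial_J).$$

Since $\sum_j\partial_jM=1-\prod_j1\{v_j<0\}$, the distribution $\mathcal LM$ is the unit mass at zero. Thus $W+\psi=M*(\check f+\mathcal L\psi)$. The function $\mathcal L\psi$ is small, has compact support and integrates to zero. ∎

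**Lemma 2.2.** *Let $w$ be a solution, cut off outside a neighborhood of $K$ so that it has compact support. For all small $|\eta|$, some rival satisfies (2.2) with $\varphi$ replaced by $\varphi_\eta=\mathrm{id}+\eta w$.*

*Proof.* The vector field $\partial w^\top s_t$ has Jacobian $\partial w^\top H_t+\sum_js_{t,j}\partial^2w_j$, which is symmetric on $K$. Integrate the field along rays from a point of $K$ and cut off the result. This gives a smooth compactly supported $\rho_t$ with $\nabla\rho_t=\partial w^\top s_t$ on $K$.

For small $\eta$, the map $\varphi_\eta$ is a diffeomorphism. Set

$$\tilde W_t=(W_t+\eta\rho_t)\circ\varphi_\eta^{-1}.$$

The difference $\tilde W_t-W_t$ is supported in a fixed compact set and tends to zero in $C^{J+1}$. By Lemma 2.1, $\tilde W_t$ is the surplus of an admissible density. On $K$, the chain rule gives

$$\partial\varphi_\eta^\top\,\tilde s_t(\varphi_\eta)=s_t+\eta\,\partial w^\top s_t=\partial\varphi_\eta^\top s_t .$$

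Now take $\tilde v=\varphi_\eta\circ v$. ∎

To pass from indices to joint laws, fix $v,v'\in K$ and put $\delta=v'-v$. For real $y$, define

$$z_k(y)=\max(v_k,\,v'_k-y),\qquad k=0,\dots,J.$$

After normalization, $z(y)$ lies between $v$ and $v\vee v'$ if $y\ge0$, and between $v'$ and $v\vee v'$ if $y<0$. It therefore stays in the box spanned by $v$ and $v'$.

The probability that type $t$ chooses $i$ at $v$ and $j$ at $v'$ is

$$\Pi^t_{jj}=s_{t,j}(z(\delta_j)),\qquad 
\Pi^t_{ij}=1\{\delta_i<\delta_j\}\int_{\delta_i}^{\delta_j}\omega^t_{ij}(z(y))\,dy\quad(i\ne j). \tag{2.4}$$

This is the transition formula of de Palma and Kilani (2011). For the first part, $j$ is best at both $v$ and $v'$ exactly when it is best at $z(\delta_j)$. For the second, put $y=v_j'+\varepsilon_j-v_i-\varepsilon_i$. The switch from $i$ to $j$ occurs exactly when $\delta_i\le y\le\delta_j$ and $i,j$ tie for first place at $z(y)$. Integrating over $y$ gives the formula.

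Symbols without a type label denote population averages. The *switching probability* is

$$\sigma(v,v')=1-\sum_js_j(z(\delta_j)).$$

**Theorem 2.1.** *Let A-1 to A-5 hold and $J\geq 2$.*

*(a) If every solution of (2.3) is trivial, then $v$ is identified up to $v\mapsto\lambda v+b$ with $\lambda>0$. The law of $(Y_0,Y_1)$ given $X=x$ and type $t$ is identified for all $x\in\mathcal X$ and $t\in\mathcal T$.*

*(b) Otherwise $v$ is not identified up to such maps. Moreover, some rival changes $\Pr(Y_0\ne Y_1\mid X=x)$ at every $x$ for which $(v(x,0),v(x,1))$ lies in a certain nonempty open subset of $K\times K$.*

*Proof.* (a) For any rival, $\varphi(v)=\lambda v+b$ on $K$. Here $\lambda>0$ because $H_c=\lambda\tilde H_c(\varphi)$. Replacing $(\tilde v,\tilde\varepsilon)$ by $((\tilde v-b)/\lambda,(\tilde\varepsilon+b)/\lambda)$ changes no choice. After this replacement, $\tilde v=v$ and $\tilde s_t=s_t$ on $K$. Formula (2.4) involves only points of $K$.

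(b) Apply Lemma 2.2 to a nontrivial $w$, with $\eta\ne0$ small. This proves the first claim.

Suppose that $\tilde\sigma(\varphi_\eta(v),\varphi_\eta(v'))=\sigma(v,v')$ on $K\times K$. Take $v$ interior and $v'=v+h\delta$, divide by $h$, and let $h\downarrow0$. With $B=\partial\varphi_\eta(v)$, formula (2.4) gives

$$\sum_{i<j}\omega_{ij}(v)|\delta_i-\delta_j|=\sum_{i<j}\tilde\omega_{ij}(\varphi_\eta(v))\,|(B\delta)_i-(B\delta)_j|\qquad\text{for all }\delta.$$

The two sides must have the same kinks, so $B$ permutes the hyperplanes $\{\delta_i=\delta_j\}$. Since $B$ is close to $I$, it preserves each of them. It then preserves the coordinate axes and the line through $(1,\dots,1)$, and is therefore scalar.

This makes $w$ trivial, a contradiction. The two switching probabilities therefore differ somewhere, and by continuity they differ on an open set. ∎

We now define genericity, in the spirit of Hunt, Sauer and Yorke (1992). Fix a smooth compactly supported $\zeta$ equal to one near $K$. Start from *any* admissible densities and replace each $W_t$ by $W_t+\zeta\psi_t$, where $\psi_t$ is a polynomial of degree at most five. Lemma 2.1 permits this when the coefficients are small. A property holds *generically* if it holds for Lebesgue almost every sufficiently small coefficient vector, whatever the starting densities.

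With two types, (2.3) imposes only $J(J-1)$ restrictions on the $J^2$ entries of $\partial w$. No pointwise rank condition on $H_c$ and $H_n$ can then force $\partial w$ to be scalar. The missing restrictions come from the requirement that $\partial w$ be a Jacobian.

**Theorem 2.2.** *Let A-1 to A-5 hold, with $J\ge3$ and at least two types. Generically, every solution of (2.3) is trivial, so the conclusions of Theorem 2.1(a) hold.*

*Proof.* Call two of the types $c$ and $n$. The argument is the same for $c$ and $a$. We define three conditions, R1 to R3, on the derivatives of $(W_c,W_n)$ of orders two to five at an interior point of $K$. A point satisfying all three is *regular*. We show that $\partial w$ is scalar at regular points, and then that regular points are generically dense.

*Step 1: diagonalization.* The first condition is:

**R1.** The roots $\mu_1<\dots<\mu_J$ of $\det(H_n-\mu H_c)=0$ are distinct.

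Near such a point there are smooth vector fields $r_j$ with $H_nr_j=\mu_jH_cr_j$ and $r_i^\top H_cr_j=1\{i=j\}$. Write $r_ig$ for the derivative of a function $g$ along $r_i$. Define

$$(\partial r_j)r_i=\sum_k\Gamma_{ij}^kr_k,\qquad S_{ijk}=\partial^3W_c(r_i,r_j,r_k),\qquad T_{ijk}=\partial^3W_n(r_i,r_j,r_k).$$

Differentiating the eigenvector equation and the normalization along $r_i$ gives

$$\Gamma_{ij}^k=\frac{T_{ijk}-\mu_jS_{ijk}}{\mu_j-\mu_k}\quad(k\ne j),\qquad \Gamma_{ij}^j=-\tfrac12S_{ijj}. \tag{2.5}$$

Thus each $\Gamma_{ij}^k$ depends on derivatives of $(W_c,W_n)$ of order at most three.

Let $w$ be a solution and put $b_{kj}=r_k^\top H_c\,\partial w\,r_j$. By (2.3), both $b_{kj}$ and $\mu_kb_{kj}$ are symmetric in $k,j$. So $b_{kj}=0$ for $k\ne j$, and $\partial w\,r_j=\lambda_jr_j$ for smooth functions $\lambda_j$. Differentiating along $r_i$,

$$\partial^2w(r_i,r_j)=(r_i\lambda_j)\,r_j+\sum_k(\lambda_j-\lambda_k)\Gamma_{ij}^k\,r_k .$$

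The left side is symmetric in $i,j$. Comparing components gives, for distinct $i,j,k$,

$$r_i\lambda_j=(\lambda_i-\lambda_j)\Gamma_{ji}^j, \tag{2.6}$$

$$(\lambda_j-\lambda_k)\Gamma_{ij}^k=(\lambda_i-\lambda_k)\Gamma_{ji}^k. \tag{2.7}$$

Equation (2.7) is available only because $J\ge3$.

*Step 2: reduction to one function.* Write $S=S_{123}$ and $T=T_{123}$. The second condition is:

**R2.** $S\ne0$, $T\ne\mu_iS$ for $i=1,2,3$, and $T_{1l3}\ne\mu_lS_{1l3}$ for $l\ge4$.

Set $\kappa_1=1$, $\kappa_3=0$, and $\kappa_l=\Gamma_{l1}^3/\Gamma_{1l}^3$ for all other $l$. The denominators are nonzero by (2.5) and R2. In particular,

$$\kappa:=\kappa_2=\frac{(\mu_2-\mu_3)(T-\mu_1S)}{(\mu_1-\mu_3)(T-\mu_2S)}. \tag{2.8}$$

We have $\kappa=0$ only if $T=\mu_1S$, and $\kappa=1$ only if $T=\mu_3S$. Both cases are excluded.

Put $m=\lambda_1-\lambda_3$. Equation (2.7) with $(i,j,k)=(1,l,3)$ shows that $\lambda_l-\lambda_3=\kappa_lm$ for every $l$. Then (2.6) becomes

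$$r_i\lambda_j=g_{ij}m\quad(i\ne j),\qquad g_{ij}=(\kappa_i-\kappa_j)\Gamma_{ji}^j .$$

Apply $r_l$ to $m=\lambda_1-\lambda_3$ for $l\notin\{1,3\}$. Apply $r_1$ to $\kappa m=\lambda_2-\lambda_3$, and $r_3$ to $(1-\kappa)m=\lambda_1-\lambda_2$. The result is $r_km=\theta_km$ for all $k$, where

$$\theta_l=g_{l1}-g_{l3}\ \ (l\notin\{1,3\}),\qquad
\theta_1=\frac{g_{12}-g_{13}-r_1\kappa}{\kappa},\qquad
\theta_3=\frac{g_{31}-g_{32}+r_3\kappa}{1-\kappa}.$$

*Step 3: an obstruction.* The commutator of $r_1$ and $r_2$ is $\sum_k(\Gamma_{12}^k-\Gamma_{21}^k)r_k$. Applying this identity to $m$ gives $\mathcal I\,m=0$, where

$$\mathcal I=r_1\theta_2-r_2\theta_1-\sum_k(\Gamma_{12}^k-\Gamma_{21}^k)\theta_k .$$

The function $\mathcal I$ does not depend on $w$. Changing the signs of the $r_j$ can change only its sign. The last condition is:

**R3.** $\mathcal I\ne0$.

At a regular point $m=0$. All the $\lambda_j$ then agree, so $\partial w$ is scalar.

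*Step 4: almost every set of derivatives is regular.* Treat the derivatives of orders two to five at one point as free coordinates, with $H_c$ and $H_n$ positive definite.

Condition R1 fails on the zero set of a nonzero polynomial in the second derivatives. Given second derivatives satisfying R1, condition R2 fails on finitely many hyperplanes in the third derivatives.

For R3, note that $\kappa$, $\theta_2$ and the $g_{ij}$ involve derivatives of order at most three. Every $\theta_k$ involves derivatives of order at most four. Fifth derivatives therefore enter $\mathcal I$ only through the term $r_2(r_1\kappa)/\kappa$. By (2.8),

$$\mathcal I=\frac{(\mu_1-\mu_2)S}{(T-\mu_1S)(T-\mu_2S)}\;\partial^5W_n(r_1,r_1,r_2,r_2,r_3)+\mathcal R,$$

where $\mathcal R$ contains no fifth derivative of $W_n$. The displayed coefficient is nonzero. Given all other coordinates, R3 therefore fails on a hyperplane in the fifth derivatives of $W_n$. By Fubini's theorem, the irregular values form a null set.

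At any fixed point of $K$, the map from $(\psi_c,\psi_n)$ to these derivatives is affine and onto. So for almost every perturbation, every rational interior point of $K$ is regular. By continuity, $\partial w$ is then scalar throughout $K$, and $w$ is trivial. ∎

Equations (2.6) and (2.7) are the equations for a Jacobian with prescribed eigenvectors. Jenssen and Kogan (2010) analyze them by the same kind of elimination in the study of conservation laws. Our vector fields are special, because they diagonalize two Hessians at once. Step 4 shows that this does not force a nontrivial solution.

## 3 Examples

The first example shows that one type is not enough. The second shows that Theorem 2.2 has exceptions for every $J$. The third gives a familiar class of models to which its proof applies.

**Example 1. (Full compliance, or no selection)** Suppose there is one type, or that all the $f_t$ coincide. Fix $x$, and let $q$ and $q'$ be the laws of $Y_0$ and $Y_1$ given $X=x$.

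Call a coupling $\Pi$ of $(q,q')$ *acyclic* if the graph with an arrow $i\to j$ whenever $i\ne j$ and $\Pi_{ij}>0$ has no directed cycle. That additive utility orders switches in this way is well known; see Pakes and Porter (2024). In this example the data imply nothing more.

**Proposition 3.1.** *Let A-1 to A-5 hold with $J\ge2$ and all $f_t$ equal, and suppose $q\ne q'$. The closure of the identified set for the law of $(Y_0,Y_1)$ given $X=x$ is the set of acyclic couplings of $(q,q')$. The switching probability at $x$ is not identified.*

*Proof.* Every rival has marginals $q,q'$ by (2.2), and an acyclic joint law by (2.4). The acyclic couplings form a closed set.

Conversely, let $\Pi$ be acyclic. Its graph has an arrow because $q\ne q'$. Extend this arrow to a maximal directed path. Choose a linear order $\prec$ in which all arrows point upward, the start of the path is first, and its end is last. The path enters every nonempty proper upper set. Each such set therefore has strictly more mass under $q'$ than under $q$.

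It follows that some coupling $\Pi^+$ is positive exactly on the cells $i\preceq j$. To build it, put a small equal mass on each of these cells. The remaining marginals are still positive and stochastically ordered, so they can be coupled by quantiles. For $0<h\le1$, let $\Pi^h=(1-h)\Pi+h\Pi^+$.

Take $\delta$ strictly increasing in the order $\prec$. Let $R_{ij}$ be the set of shocks that choose $i$ at $0$ and $j$ at $\delta$. By (2.4), this polyhedron has nonempty interior exactly when $i\preceq j$. A small multiple of a normal density, plus one smooth bump inside each such polyhedron, gives an admissible $\tilde f$ with mass $\Pi^h_{ij}$ on $R_{ij}$.

Give every type the density $\tilde f$, and put $\tilde v=\tilde s^{-1}\circ s\circ v$. This is a rival with $\tilde v(x,0)=0$ and $\tilde v(x,1)=\delta$. Its joint law at $x$ is $\Pi^h$, which tends to $\Pi$ as $h\downarrow0$.

Finally, a coupling with diagonal $\min(q_j,q_j')$ is acyclic. Its switching probability is $\frac12\|q-q'\|_1$. The switching probability of $\Pi^+$ is strictly larger, because an alternative in the middle of the order has both inflow and outflow. ∎

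For instance, let $q$ be uniform and let $q'$ move mass $h<1/(J+1)$ from alternative $0$ to alternative $J$. The direct coupling has switching probability $h$. The chain $0\to1\to\dots\to J$ has switching probability $Jh$. Both lie in the closure of the identified set.

**Example 2. (Logit with type-specific intercepts)** Let $\beta_0,\dots,\beta_J$ be distinct and positive, let $\alpha_t\ge0$, and suppose

$$s_{t,j}(v)\propto\frac{e^{v_j}}{1+\alpha_t\beta_j}.$$

After a shift of the indices, this covers any two logit types whose intercept differences are distinct across alternatives.

We build a solution from one of Jacobi's elliptic coordinates. Let $\ell(v)$ be the root of

$$\sum_{j=0}^J\frac{e^{v_j}}{\beta_j-\ell}=0$$

between the two smallest $\beta_j$. On that interval the left side has positive derivative and runs from $-\infty$ to $\infty$. So $\ell$ is well defined and smooth. Partial fractions give

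$$\sum_{j=0}^J\frac{s_{t,j}}{\beta_j-\ell}=-\frac{\alpha_t}{1+\alpha_t\ell}.$$

Put $u_j=\log|\beta_j-\ell|$ and $w_j=u_j-u_0$. Then

$$\partial w^\top s_t=\nabla\{\log(1+\alpha_t\ell)-u_0\}.$$

A gradient has a symmetric Jacobian. By the first calculation in the proof of Lemma 2.2, $w$ therefore solves (2.3). Its Jacobian has rank one, so it is nontrivial. Theorem 2.1(b) thus applies for every $J\ge2$ and every $K$, even with three distinct types.

**Example 3. (Latent class logit or probit)** Let $f$ be a logit or nondegenerate normal shock density. Its surplus $W$ is real analytic. Suppose

$$f_t=\sum_{k=1}^C\gamma_{tk}\,f(\cdot-b_k),$$

so that selection operates through the class probabilities $\gamma_{tk}$. Assume $J\ge3$, at least two types, and $C\ge\binom{J+5}{5}-J$. Then the conclusions of Theorem 2.1(a) hold for almost every $(b,\gamma)$.

To prove this, we first show that the functions $1$ and $\partial^\nu W$, $2\le|\nu|\le5$, are linearly independent. Suppose $p(\partial)W$ is constant for a polynomial $p$. Applying $\mathcal L$ gives $p(\partial)\check f=0$. The Fourier transform of $\check f$ is nonzero near the origin, so $p=0$.

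There are $\binom{J+5}{5}-J$ of these functions. By analyticity, the matrix of their values at $v+b_1,\dots,v+b_C$ has full row rank for almost every $b$, simultaneously for all rational $v$. The affine map from class probabilities to the derivatives of $(W_c,W_n)$ at $v$ then has full rank. By Step 4 above, all rational interior points of $K$ are regular for almost every $\gamma$.

## 4 Extension

It is natural to try to extend Theorem 2.2 to $J=2$. With three types this is immediate. Generically, $H_a,H_c,H_n$ span the symmetric $2\times2$ matrices on a dense subset of $K$, and then (2.3) forces $\partial w$ to be scalar.

With two types the extension is false, and the failure is not confined to special families such as Example 2.

**Theorem 4.1.** *Let A-1 to A-5 hold with $J=2$ and exactly two types, say $c$ and $n$.*

*(a) Let $v^*$ be the corner of $K$ with largest first and smallest second coordinate. If $H_c(v^*)$ and $H_n(v^*)$ are not proportional, then (2.3) has a nontrivial solution. Hence Theorem 2.1(b) applies generically.*

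*(b) If $H_c$ and $H_n$ are proportional at no point of $K$, then for every open ball $O\subset K$ some solution is nontrivial on $O$.*

*(c) Suppose the condition in (b) holds, and the three ratios $\omega^n_{ij}/\omega^c_{ij}$ are distinct on a dense subset of $K$. Then $\Pr(Y_0\ne Y_1\mid X=x)$ is unidentified whenever $(v(x,0),v(x,1))$ lies in a certain dense open subset of $K\times K$.*

Distinct ratios mean that the two types have different diversion ratios from each alternative. If this is so throughout $K$, both (b) and (c) apply, and they continue to apply after small $C^2$ changes in $W_c$ and $W_n$. Such structures exist for every $K$. Logit types with distinct intercept differences $b_j$ have ratios proportional to $e^{b_i+b_j}$.

*Proof.* For a smooth function $\chi$, put $w=H_c^{-1}\nabla\chi$ and $A=H_nH_c^{-1}$. The Jacobian of $H_tw$ differs from $H_t\,\partial w$ by the symmetric matrix $\partial^3W_t(w,\cdot,\cdot)$. So the complier equation in (2.3) holds automatically, and the other equation becomes

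$$Q\chi:=\partial_1(A\nabla\chi)_2-\partial_2(A\nabla\chi)_1=0\quad\text{on }K. \tag{4.1}$$

Up to sign, the principal symbol of $Q$ at a covector $p$ is $\det(p,Ap)$. Where the Hessians are not proportional, $A$ has two distinct real eigenvalues. There $Q$ is strictly hyperbolic, and its characteristic covectors are the eigenvectors of $A$.

*Part (a).* The two eigenvectors of $A(v^*)$ are orthogonal with respect to $H_c^{-1}$, whose entries are all positive. Hence one of them has components of strictly opposite signs.

Choose characteristic coordinates $(\xi,\vartheta)$ centered at $v^*$, with $\partial_1\xi>0>\partial_2\xi$. On a small coordinate rectangle, (4.1) says that $\partial_\xi\partial_\vartheta\chi$ equals a linear combination of first derivatives. On the part of this rectangle in $K$, we have $\xi(v)\le-c_0|v-v^*|$ for some $c_0>0$.

Take a small $h>0$ and a smooth $g$ that vanishes on $(-\infty,-h]$ and has $g(0)=1$. Prescribe $\chi=0$ on $\{\xi=-h\}$ and $\chi=g(\xi)$ on $\{\vartheta=0\}$. This linear Goursat problem has a unique smooth solution on the rectangle (Courant and Hilbert, 1962, Chapter V). By uniqueness, the solution vanishes where $\xi\le-h$.

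Within $K$, it is therefore supported within distance $h/c_0$ of $v^*$. A cutoff extends it to a smooth function on $\mathbb R^2$ satisfying (4.1). The resulting $w$ vanishes on an open part of $K$ but not on all of $K$, so it is nontrivial.

*Part (b).* We construct oscillating approximate solutions by the method of Lax (1957), and then correct them. The correction uses the following theorem (Duistermaat and Hörmander, 1972, Theorem 6.3.1; Hörmander, 1985, Theorem 26.1.7).

> Let $Q$ be a linear differential operator with smooth coefficients and real principal symbol on an open set $\Omega$. Let $K\subset\Omega$ be compact, with no complete bicharacteristic lying over it. Then the distributions supported in $K$ and annihilated by $Q^*$ form a finite-dimensional space $\mathcal N$ of smooth functions. For each smooth $g$ orthogonal to $\mathcal N$, some smooth $\chi$ satisfies $Q\chi=g$ near $K$.

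Take an open box $\Omega\supset K$ on which $Q$ is strictly hyperbolic. Since $\Omega$ is simply connected, the two families of characteristic curves are the orbits of two nowhere vanishing vector fields. Bicharacteristics project onto these orbits with nonzero speed.

Neither field has a periodic orbit, because such an orbit would enclose a zero. By the Poincaré–Bendixson theorem, no half-orbit stays in $K$. The quoted theorem therefore applies, and $Q$ has closed range on the Fréchet space $C^\infty(K)$. The open mapping theorem gives:

$$\text{if }Q\chi_k\to0\text{ in }C^\infty(K),\text{ then }Q(\chi_k-\chi_k')=0\text{ for some }\chi'_k\to0\text{ in }C^\infty(K). \tag{4.2}$$

Follow a characteristic through the center of $O$ in both directions until it is outside $K$. A thin tube around this simple arc has flow coordinates $(y,\xi)$, with $\xi$ constant along characteristics of this family and both ends of the tube outside $K$.

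In these coordinates $Q$ has no $\partial_\xi^2$ term, and the coefficient $\alpha$ of $\partial_y\partial_\xi$ never vanishes. Let $\gamma$ be the coefficient of $\partial_\xi$. Then

$$Q(e^{\mathrm i\tau\xi}u)=e^{\mathrm i\tau\xi}\{\mathrm i\tau(\alpha\partial_y+\gamma)u+Qu\}.$$

Solve the linear ordinary differential equations

$$(\alpha\partial_y+\gamma)u_0=0,\qquad \mathrm i(\alpha\partial_y+\gamma)u_{l+1}=-Qu_l .$$

For $u_0$, use initial data with compact support in $\xi$, chosen so that $u_0\ne0$ at the center of $O$. For the other $u_l$, use zero initial data. All of these functions vanish near the sides of the tube, so they extend by zero to smooth functions on $K$. The sum

$$\chi_k=e^{\mathrm i\tau_k\xi}\sum_{l=0}^k\tau_k^{-l}u_l$$

satisfies $Q\chi_k=\tau_k^{-k}e^{\mathrm i\tau_k\xi}Qu_k$.

Let $\tau_k\to\infty$ so fast that $\|Q\chi_k\|_{C^{k-1}(K)}\to0$ and $\chi_k-e^{\mathrm i\tau_k\xi}u_0\to0$ uniformly. By (4.2), we obtain exact solutions of (4.1) with the same uniform asymptotics.

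In $L^2(O)$, these solutions converge weakly to zero by the Riemann–Lebesgue lemma, but their norms do not tend to zero. They therefore span an infinite-dimensional space. The functions $\chi$ for which $H_c^{-1}\nabla\chi$ is trivial on $O$ form a space of dimension at most four. So the real or imaginary part of one of our solutions proves (b).

*Part (c).* Take interior $v,v'$ with $\delta_k<\delta_j<\delta_i$, where $\{i,j,k\}=\{0,1,2\}$. Such pairs are open and dense in $K\times K$. By (2.4),

$$\sigma(v,v')=1-s_i(v)-s_k(v')-s_j(z).$$

Here $z$ is the interior point of $K$ with $z_i-z_j=v_i'-v_j'$ and $z_k-z_j=v_k-v_j$.

Consider the rivals of Lemma 2.2. For small $\eta$ the ordering is unchanged, and so are the terms $s_i(v)$ and $s_k(v')$. The last term becomes $s_j(\varphi_\eta^{-1}(\tilde z))$, where $\tilde z$ is built in the same way from $\varphi_\eta(v)$ and $\varphi_\eta(v')$. Write $w_{ij}=w_i-w_j$. The derivative of the switching probability at $\eta=0$ is

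$$\Lambda_w(v,v')=\omega_{ij}(z)\{w_{ij}(v')-w_{ij}(z)\}+\omega_{kj}(z)\{w_{kj}(v)-w_{kj}(z)\}.$$

The set of pairs at which $\Lambda_w\ne0$ for some solution $w$ is open, and identification fails on it. Suppose it is not dense. Then every $\Lambda_w$ vanishes on a product of balls $O\times O'$ on which the ordering is fixed.

Let $e_1,e_2$ be the coordinate vectors and put $e_0=-e_1-e_2$. Moving $v$ along $e_i$ leaves $z$ unchanged. Differentiating $\Lambda_w$ in this direction gives $\nabla w_{kj}(v)^\top e_i=0$. Hence $e_i$ is an eigenvector of $\partial w(v)$ for every $v\in O$.

Step 1 of the proof of Theorem 2.2 shows that $\partial w(v)$ is either scalar or has exactly the eigenvectors of $H_c^{-1}H_n$. But $e_i$ is an eigenvector of $H_c^{-1}H_n$ only where

$$\omega^n_{ij}/\omega^c_{ij}=\omega^n_{ik}/\omega^c_{ik}.$$

So $\partial w$ is scalar on a dense subset of $O$. Every solution is then trivial on $O$, which contradicts (b). ∎

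## 5 Estimation

The identification in Theorem 2.2 comes from selection, and Example 1 shows that it disappears when selection does. This limits estimation in the way familiar from weak identification (Dufour, 1997).

Fix the law of $(X,Z)$ and the propensity score, with $J\ge3$ and at least two types. Let $\mathcal C$ be the class of structures that satisfy A-1 to A-5 and have a dense set of regular points in $K$. The parameter $\sigma_x=\Pr(Y_0\ne Y_1\mid X=x)$ is identified at every member of $\mathcal C$.

**Theorem 5.1.** *Suppose some $v$ satisfying A-4 and A-5 has $v(x,0)$ and $v(x,1)$ interior to $K$, with the $J+1$ differences $\delta_j=v_j(x,1)-v_j(x,0)$ distinct. Then there is $c_0>0$ such that, for every sample size $N$ and every estimator based on $N$ independent observations,*

$$\sup_{\mathcal C}\ \Pr(|\hat\sigma_x-\sigma_x|\ge c_0)\ge\tfrac12 .$$

*Proof.* Give all types one admissible density, with surplus $W$. Let $i$ and $k$ be the alternatives with the largest and smallest $\delta$. The difference $z_i(y)-z_k(y)$ is strictly decreasing on $[\delta_k,\delta_i]$. So the points $z(\delta_j)$ are distinct, and the two extreme ones are $v(x,0)$ and $v(x,1)$.

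Choose $j\notin\{i,k\}$ and a small ball around $z(\delta_j)$ that is interior to $K$ and misses the other points. By Lemma 2.1, we can add to $W$ a small function supported in this ball that changes $s_j(z(\delta_j))$.

The map $\varphi=\tilde s^{-1}\circ s$ is the identity outside the ball. It therefore preserves $K$ and fixes both indices at $x$. We obtain two observationally equivalent structures that satisfy A-5 and whose values of $\sigma_x$ differ by some amount $3c_0>0$.

By the proof of Theorem 2.2, arbitrarily small polynomial perturbations move both structures into $\mathcal C$. For fixed $N$, their sample laws can thus be made arbitrarily close in total variation, while their parameters stay more than $2c_0$ apart. The two error probabilities sum to at least one minus that total variation distance. ∎

## 6 Conclusion

Under smoothness and common support, matching in the multinomial model can identify much more than marginal treatment effects. Two compliance types generically identify the joint law of the potential outcomes, and the indices up to location and scale, when there are at least four alternatives. Neither number can be lowered within the multinomial model, and genericity cannot be dropped. The statements about joint laws use the common shock $\varepsilon$ in (1.1), and would not follow from equality of its distribution across treatment states alone.

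Two questions remain open. With three alternatives, Theorem 4.1(b) excludes points at which the two Hessians are proportional. We do not know whether such points can restore identification on part of $K$. We also have not constructed an estimator. Since R3 involves fifth derivatives, it would be useful to know the best attainable rate when R1 to R3 hold with a margin.
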